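# A Converse Theorem for Safe Backstepping under State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe backstepping builds a Control Barrier Function (CBF) for a cascade from a barrier and a smooth controller that depend only on the top-level state. We ask how much this design method gives up when states and inputs are constrained. We consider smooth strict-feedback systems with open constraints that are convex in the input. The top level must have dimension at least three, a controllable linearization along admissible trajectories, and a Jacobian of rank at least two at rest. Suppose that safe trajectories of the full system, each confined to a compact part of the constraint set, are assigned measurably to a bounded set of top-level initial states. We prove that one backstepping controller reproduces them, to any accuracy on any finite horizon, outside a set of initial states of arbitrarily small volume. The controller meets all constraints for all time and is certified by a backstepping CBF. Consequently, backstepping recovers in volume the whole top-level projection of the maximal safe set, although the certified sets may be thin in the other states. Examples show that the exceptional set, the dimension bound and the controllability assumption cannot be dropped.

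## I. Introduction

Control Barrier Functions certify that a system can be kept safe [1], but they are hard to find in high dimension. Taylor, Ong, Molnar and Ames [2] showed that, for a cascade with unconstrained inputs, it suffices to find a barrier and a smooth controller for the top level. Backstepping then yields a CBF for the whole system. This approach has been carried over to underactuated vehicles [3], manifolds [4] and unmatched uncertainty [5]. Related results transfer safety from reduced-order models to more general layered systems [6], [7].

These results give sufficient conditions, and do not say what is lost by designing at the top level. The question matters most when inputs are limited. Known methods propagate the bounds of a suitable virtual controller through an integrator [8], bound the derivatives of a stabilizer for integrator chains [9], or constrain a reduced-order model and assume that it is tracked [10]. Converse CBF theorems [11] and almost global stabilization theorems [12] produce functions of the entire state. We are not aware of a converse theorem that produces a top-level design under full-order constraints.

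There is a clear reason to expect a large loss. A top-level controller assigns one velocity to each position, so its trajectories never cross. A vehicle with weak actuators may be unable to stop, and its safe motions may cross each position in many directions. For a mass on a spring in $\mathbb R^3$ with force bound $\bar u$, no top-level controller that can be tracked within this bound has an invariant domain containing a ball of radius greater than $2\bar u$ (Example 1).

This paper shows that the loss in volume and in performance can nevertheless be made arbitrarily small, provided the top level has dimension at least three and satisfies Assumptions 1 and 2 below. After the background in Section II, Section III identifies top-level designs that backstepping can realize within the constraints. Section IV develops two tools: one makes finitely many trajectories disjoint, and the other compresses a stream of trajectories to any width with a bounded input. The main result, Theorem 2 in Section V, combines them so that thin streams pass through small holes in wide ones. That section also treats polynomial designs and joint stability and safety. Section VI shows where the result stops.

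Several ideas have predecessors. Coron [13] used general position of trajectories to turn open-loop controls into time-varying feedback. Shnirelman [14] approximated generalized fluid flows by smooth ones in dimension at least three, which is a close analogue of our result. Composing funnels goes back to [15]. Our compression law uses weighted Gramians [16] and the growing gains of prescribed-time control [17].

## II. Background

This section fixes the system class and recalls CBF backstepping. Smooth means $C^\infty$.

### A. Constrained Cascades

Consider the mixed relative degree cascade of [2], with $r\ge1$:

$$\dot\xi_i=f_i(z_i)+g_i(z_i)v_i,\qquad i=0,\dots,r. \tag{1}$$

Here $z_i=(\xi_0,\dots,\xi_i)$ and $v_r=u_r$. For $i<r$ we have $v_i=(\xi_{i+1},u_i)$ and $g_i=[g_{i,\xi}\ \ g_{i,u}]$, and $u_i$ may be absent. All functions are smooth, and $g_1,\dots,g_r$ have full row rank. We write $z=z_r\in\mathbb R^d$, $u=(u_0,\dots,u_r)\in\mathbb R^m$, and $x=\pi(z)=\xi_0\in\mathbb R^n$ for the top-level state.

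The constraints are an open set $\mathcal A\subset\mathbb R^d\times\mathbb R^m$ whose slices $\{u:(z,u)\in\mathcal A\}$ are convex. This allows obstacles, minimum and maximum speeds, and state-dependent input limits.

**Definition 1.** A trajectory $(z,u)$ of (1), with $u$ measurable, is *admissible* if its values lie in a compact subset of $\mathcal A$. The *maximal safe set* $\mathcal V$ consists of the initial states of admissible trajectories on $[0,\infty)$. We put $\mathcal X=\pi(\mathcal V)$.

Trajectories are compared in the separable space $\mathcal T=C([0,T])\times L^1([0,T])$, with distance

$$d_T=\max_{[0,T]}|z-\tilde z|+\int_0^T|u-\tilde u|\,dt .$$

The converse results use two assumptions on the top level.

**Assumption 1.** Along every admissible trajectory, the linearization of $\dot x=f_0(x)+g_0(x)v_0$, with input $v_0$, is controllable on every time interval of positive length.

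**Assumption 2.** At every point of $\mathcal A$ where $f_0(x)+g_0(x)v_0=0$, the Jacobian of this expression with respect to $(x,v_0)$ has rank at least two.

For $n\ge2$, both hold for every $\mathcal A$ if $g_0$ has full row rank, or if the top level is linear and controllable.

### B. Control Barrier Function Backstepping

**Definition 2.** A smooth function $h$ with compact $\mathcal C=\{h\ge0\}$ is a *CBF on $\mathcal C$* if every $z\in\mathcal C$ admits an input with $(z,u)\in\mathcal A$ and $\dot h(z,u)>-h(z)$.

If a smooth controller supplies such inputs, then $\mathcal C$ is forward invariant, and hence $\mathcal C\subset\mathcal V$.

Let $h_0(x)$ and $\kappa(x)=(\kappa_0,\dots,\kappa_r)(x)$ be smooth, with $\kappa_i$ of the same size as $v_i$. Set $k_0=\kappa_0$, and split each $k_i$ into $(k_{i,\xi},k_{i,u})$ as $v_i$ is split. For $i\ge1$ define

$$e_i=\xi_i-k_{i-1,\xi},\qquad k_i=g_i^\dagger\Big(-f_i+\dot k_{i-1,\xi}+\mu c_i-\tfrac12e_i\Big)+(I-g_i^\dagger g_i)\kappa_i . \tag{2}$$

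Here $c_1=g_{0,\xi}^\top\nabla h_0$ and $c_i=-g_{i-1,\xi}^\top e_{i-1}$ for $i\ge2$. The derivative $\dot k_{i-1,\xi}$ is taken along (1) with $u_j=k_{j,u}$ for $j<i$. The *backstepping controller* is $u_i=k_{i,u}(z_i)$, and the *backstepping barrier* is

$$h(z)=h_0(x)-\sum_{i=1}^r\frac{|e_i|^2}{2\mu^i},\qquad \mu>0 . \tag{3}$$

This is the construction of [2] with weights $\mu^i$. We have added a free term in $\ker g_i$, which vanishes when $g_i$ is square. The closed loop is

$$\dot x=f_0+g_0\kappa_0+g_{0,\xi}e_1,\qquad \dot e_i=\mu c_i-\tfrac12e_i+g_{i,\xi}e_{i+1}, \tag{4}$$

with the last term absent for $i=r$. The cross terms cancel in $\dot h$, leaving

$$\dot h=\nabla h_0\cdot(f_0+g_0\kappa_0)+h_0-h . \tag{5}$$

## III. CBF Backstepping under Constraints

We now express the full-order constraints as a condition on functions of $x$ alone. Introduce a command $w=(w_0,\dots,w_r)$ and the system

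$$\dot x=f(x,w):=f_0(x)+g_0(x)w_0 . \tag{6}$$

A *path* is a smooth solution $\gamma=(x,w)$ of (6). Its *jet* is $j\gamma=(x,w,\dot w,\dots,w^{(r)})$. Two paths are *close* if their jets are uniformly close. Each path lifts to a trajectory of (1) through

$$v_0=w_0,\qquad v_i=g_i^\dagger(\dot\xi_i-f_i)+(I-g_i^\dagger g_i)w_i, \tag{7}$$

where $\xi_i$ is read from $v_{i-1}$. Thus $(z,u)=\Lambda(j\gamma)$ for a smooth map $\Lambda$. Every smooth trajectory of (1) is a lift, with $w_i=v_i$. We call a path admissible if its lift is admissible, and we put $\mathcal R=\Lambda^{-1}(\mathcal A)$.

For a smooth feedback $w=\kappa(x)$, let $L$ denote differentiation along $f_\kappa=f(\cdot,\kappa)$, and set

$$j\kappa=(x,\kappa,L\kappa,\dots,L^r\kappa),\qquad O(\kappa)=\{x:j\kappa(x)\in\mathcal R\}.$$

The set $O(\kappa)$ is open. If a path satisfies $w(t)=\kappa(x(t))$, then $j\gamma(t)=j\kappa(x(t))$, whatever the values of $\kappa$ off the path.

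**Definition 3.** A smooth pair $(h_0,\kappa)$ is a *trackable design* if $\mathcal C_0=\{h_0\ge0\}$ is compact and

$$j\kappa(x)\in\mathcal R,\qquad Lh_0(x)>-h_0(x)\qquad\text{for all }x\in\mathcal C_0 . \tag{8}$$

**Theorem 1.** *Let $(h_0,\kappa)$ be a trackable design and let $T,\varepsilon>0$. For all sufficiently small $\mu>0$, the function (3) is a CBF on $\mathcal C$, the backstepping controller supplies the required inputs, and $\pi(\mathcal C)=\mathcal C_0$. Every closed-loop trajectory starting at $z\in\mathcal C$ is within $d_T$-distance $\varepsilon$ of the lift of the $\kappa$-path starting at $\pi(z)$.*

*Proof.* The change of variables $z\mapsto(x,e)$ is triangular. Hence the state and the backstepping input are a smooth function $\Psi(\mu,x,e)$, also at $\mu=0$. When $\mu=0$, the set $e=0$ is invariant under (4), and on it (2) gives (7) with $w=\kappa(x)$. Therefore $\Psi(0,x,0)=\Lambda(j\kappa(x))$.

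By (3), $\mathcal C$ is compact and projects onto $\mathcal C_0$, and $e\to0$ uniformly on $\mathcal C$ as $\mu\to0$. So $\Psi\in\mathcal A$ on $\mathcal C$ for small $\mu$. Equations (5) and (8) give $\dot h>-h$. The last claim follows from Gronwall's inequality for the first equation of (4), together with the continuity of $\Psi$. ∎

## IV. Disjoint Paths and Funnels

This section prepares the construction of trackable designs. Assumptions 1 and 2 are in force throughout.

### A. Closing and Splicing

**Lemma 1.** *Let $(z,u)$ be admissible on $[a,b]$. There are smooth inputs $\phi_1,\dots,\phi_d$, compactly supported in $(a,b)$, such that the final state under $u+\sum c_l\phi_l$ has an invertible derivative in $c$ at $0$.*

*Moreover, let $u^j$ be uniformly bounded and converge weakly-$*$ to $u$, and let $p^j\to z(a)$ and $q^j\to z(b)$. Then there are $c^j\to0$ such that $u^j+\sum c^j_l\phi_l$ steers $p^j$ to $q^j$ for large $j$. The resulting states converge uniformly to $z$.*

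*Proof.* Let $(\lambda_0,\dots,\lambda_r)$ solve the adjoint equation and annihilate the input directions on $[a,b]$. Then $\lambda_r^\top g_r=0$, so $\lambda_r=0$. If $\lambda_{i+1},\dots,\lambda_r$ vanish, the equation for $\lambda_{i+1}$ gives $\lambda_i^\top g_{i,\xi}=0$, and hence $\lambda_i^\top g_i=0$. This forces $\lambda_i=0$, by the rank of $g_i$ when $i\ge1$ and by Assumption 1 when $i=0$. The linearization of (1) is therefore controllable, and density of smooth compactly supported inputs gives the $\phi_l$.

For a control-affine system, solutions converge uniformly when the initial states converge and bounded inputs converge weakly-$*$ [18, Theorem 1]. The endpoint maps $c\mapsto z(b)$ thus converge uniformly on a small ball, and their limit is a local diffeomorphism at $0$. The Brouwer degree gives the $c^j$. ∎

**Lemma 2.** *Every admissible trajectory on $[0,\infty)$ can be approximated in $d_T$ by smooth admissible trajectories that have the same initial state and are eventually periodic. If $(0,0)\in\mathcal A$ is an equilibrium and $z(t)\to0$, they can be taken eventually equal to $(0,0)$.*

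*Proof.* Let the trajectory take values in the compact set $\mathcal K\subset\mathcal A$. For small $\delta$, the set

$$\mathcal K^\delta=\big\{(z,u):u\in\operatorname{conv}\{u':(z',u')\in\mathcal K,\ |z'-z|\le\delta\}\big\}$$

is a compact subset of $\mathcal A$. Indeed, by Carathéodory's theorem these sets are compact, and their intersection over $\delta>0$ lies in $\mathcal A$ because the slices are convex.

Choose $t_j\to\infty$ with $t_{j+1}>t_j+1$ such that, on $[0,1]$, the states $z(t_j+\cdot)$ converge uniformly and the inputs $u(t_j+\cdot)$ converge weakly-$*$. The limit is a trajectory with values in $\mathcal K^\delta$, so it is admissible. For large $j$, Lemma 1 gives a small correction of $u(t_j+\cdot)$ that steers $z(t_{j+1})$ admissibly to $z(t_j+1)$. This closes a loop after time $T$, which we repeat forever. If $z(t)\to0$, we instead apply Lemma 1 to the equilibrium, steer $z(t_j)$ to $0$, and stay there.

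We now have an admissible trajectory that is periodic from some time $t_*$ on. Replace its input by a smooth average over a short forward window. The new input is still periodic after $t_*$. Use Lemma 1 on $[0,t_*]$, and identically on each period, to restore the states at the ends of these intervals. As the window shrinks, the corrections tend to zero, the states converge uniformly, and the inputs converge in $L^1([0,T])$. The result is admissible by the same argument with $\mathcal K^\delta$. In the equilibrium case nothing changes after $t_*$. ∎

A *variation* of a path is a smooth solution $(\delta x,\delta w)$ of the linearization of (6), compactly supported in the interior of the time domain.

**Lemma 3.** *Let $\gamma$ be an admissible path on $[a,b]$.*

1. *If paths $\gamma^-$ and $\gamma^+$ are sufficiently close to $\gamma$, some admissible path equals $\gamma^-$ near $a$ and $\gamma^+$ near $b$. It tends to $\gamma$ as $\gamma^\pm$ do.*
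2. *For each $t\in(a,b)$, variations supported in any given neighborhood of $t$ take every value at $t$.*
3. *Any finitely many variations are the partial derivatives at $\theta=0$ of a smooth family of paths $\gamma_\theta$, with $\gamma_0=\gamma$, that equal $\gamma$ near $a$ and $b$.*

*Proof.* The proof of Lemma 1 applies to (6). For the first claim, interpolate between $w^-$ and $w^+$ with a fixed cutoff and correct the final state. For the second, prescribe $\delta w(t)$, steer $\delta x$ to the desired value before $t$, and steer it back to zero after $t$. For the third, use the command $w+\sum\theta_l\,\delta w_l+\sum c_l(\theta)\phi_l$, where the implicit function theorem gives $c(\theta)$ keeping the final state fixed. Since the variations vanish near $b$, we have $c'(0)=0$. ∎

We call the first operation *splicing*.

### B. Disjoint Paths

A path on a disjoint union of intervals and circles means a family of paths, the circles carrying periodic ones.

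**Lemma 4.** *Let $n\ge3$, and let $\gamma=(x,w)$ be an admissible path on a finite disjoint union $J$ of compact intervals and circles. Let $J_0\subset J$ be a finite union of closed arcs that contains $\partial J$ and meets every circle, and suppose $x|_{J_0}$ is an embedding. Let $S\subset\mathbb R^n$ be closed, contained in countably many smooth curves, and disjoint from $x(J_0\cap\overline{J\setminus J_0})$.*

*Then there are admissible paths, arbitrarily close to $\gamma$ and equal to it on $J_0$, for which $x$ embeds $J$ and $x(J\setminus J_0)\cap S=\emptyset$.*

*Proof.* Choose a compact neighborhood $J_1$ of $J_0$ on which $x$ is an embedding, with $x(\overline{J_1\setminus J_0})\cap S=\emptyset$. Small perturbations preserve both properties and admissibility. Put $J_2=\overline{J\setminus J_1}$. All variations below are supported in $J\setminus J_0$.

By Lemma 3 and compactness, there is a family $\gamma_\theta$, with $\theta$ near $0\in\mathbb R^N$, such that $\theta\mapsto\gamma_\theta(t)$ is a submersion for every $t\in J_2$. By Assumption 2, the pairs $(\theta,t)$ with $t\in J_2$ and $f(\gamma_\theta(t))=0$ lie in countably many manifolds of dimension $N-1$. Their projection to $\mathbb R^N$ is null. We may therefore assume that $x$ is an immersion.

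There is then $\ell>0$ such that every nearby path is injective on all arcs of length $\ell$. Consider the compact set of pairs $(t,t')\in J_2\times J$ not joined by a shorter arc. Choose a new family such that $\theta\mapsto x_\theta(t)-x_\theta(t')$ is a submersion for each of these pairs, and $\theta\mapsto x_\theta(t)$ is a submersion for each $t\in J_2$. The equations

$$x_\theta(t)=x_\theta(t')\qquad\text{and}\qquad x_\theta(t)=\sigma(s),$$

where $\sigma$ is one of the curves covering $S$, define manifolds of dimension $N+2-n<N$. Almost every small $\theta$ avoids their projections. ∎

### C. Funnels

The next lemma compresses a tube of paths as much as we wish. Its essential feature is that $\rho_0$ and $M$ do not depend on the compression parameter $\tau$.

**Lemma 5.** *Let $\kappa$ be a smooth feedback, and let $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ be local coordinates in which $f_\kappa=\partial/\partial s$. Suppose $[a_0,b_0]\times\{0\}\subset O(\kappa)$. There are $a<b$ in $(a_0,b_0)$, an inner-product norm $|\cdot|_*$, constants $\rho_0,\tau_0,M>0$, and smooth matrix functions $H$ on $(-\infty,b)$ and $H_\tau$ on $\mathbb R$, for $0<\tau<\tau_0$, with the following properties.*

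*First, $H=0$ for $s\le a$, $H_\tau=H$ for $s\le b-\tau$, and $H_\tau=0$ for $s\ge b-\tau/2$.*

*Second, under the feedback $\kappa+H_\tau(s)y$, the path $\gamma$ from $(a,y_a)$ with $|y_a|_*=\rho\le\rho_0$ reaches $s=b$. Until then $\dot s\ge\frac12$ and*

$$|y|_*\le\rho+M\rho^2,\qquad |j\gamma-j\kappa(s,0)|\le M\rho, \tag{9}$$

$$|y|_*\le Me^{-1/\tau}\rho\quad\text{for }s\ge b-\tau . \tag{10}$$

*Proof.* Put $w=\kappa+\eta$. For small $(y,\eta)$ we have $\dot s\ge\frac12$ and

$$\frac{dy}{ds}=B(s)\eta+R(s,y,\eta),\qquad |R|\le C(|y|^2+|\eta|^2), \tag{11}$$

with $B$ and $R$ smooth. By Assumption 1, $dy/ds=B(s)\eta$ is controllable on every subinterval. It follows that $[B\ B'\ \cdots\ B^{(\nu)}]$ has full row rank at some $b\in(a_0,b_0)$, for some $\nu$ [19].

Fix $a\in(a_0,b)$ with $b-a\le1$. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Write $\sigma=b-s$, $\omega=e^{-1/\sigma}$ and $\chi_a(s)=\chi(2(s-a)/(b-a))$. Define

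$$W(s)=\int_s^b\chi_a\,\omega\,BB^\top dt,\qquad H=-\chi_a\,\omega\,B^\top W^{-1}.$$

*Bounds on the gain.* With $N=4\nu+2$, we claim that on $[a,b)$

$$c\,\sigma^N\omega I\preceq W\preceq C\omega I . \tag{12}$$

The upper bound holds because $\omega$ decreases. For the lower bound, let $p$ be a unit vector and let $s$ be near $b$. The coefficient vector of the degree-$\nu$ Taylor polynomial of $B^\top p$ at $s$ is bounded away from zero. Hence $\int_s^{s+\ell}|B^\top p|^2dt\ge c\,\ell^{2\nu+1}$ for small $\ell$. Take $\ell=\sigma^2/2$, and note that $\omega\ge\omega(s)/e$ on $[s,s+\ell]$. This proves (12) near $b$, and monotonicity of $W$ extends it to $[a,b)$.

Since $(W/\omega)'=-\chi_aBB^\top+\sigma^{-2}W/\omega$, every derivative of $W/\omega$ is bounded by a power of $1/\sigma$. By (12) the same holds for $H$, and $|H|\le C\sigma^{-N}$.

*The feedback $\eta=Hy$.* We have $BH=W'W^{-1}$, so

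$$y(s)=W(s)W(a)^{-1}y_a+\int_a^sW(s)W(t)^{-1}R\,dt . \tag{13}$$

As long as $(y,\eta)$ is small, $q=|y|/\omega$ therefore satisfies

$$q(s)\le C|y_a|+C\int_a^s(b-t)^{-3N}\omega(t)\,q(t)^2\,dt .$$

The kernel is integrable and $\sigma^{-N}\omega$ is bounded. For small $y_a$, a continuation argument shows that $(y,\eta)$ stays small and $q\le2C|y_a|$ on $[a,b)$. In particular, the integral in (13) is $O(|y_a|^2)$.

Set $|y|_*^2=y^\top W(a)^{-1}y$. Since $0\preceq W(s)\preceq W(a)$, the matrix $W(s)W(a)^{-1}$ does not increase this norm. This gives $|y|_*\le\rho+M\rho^2$.

*Switching the gain off.* For small $\tau$ put

$$H_\tau(s)=\Big(1-\chi\big((s-b+\tau)/\tau^N\big)\Big)H(s),$$

extended by zero. Then $\int_{b-\tau}^b|H_\tau|\,ds$ is bounded independently of $\tau$. Gronwall's inequality gives $|y|\le C|y(b-\tau)|$ on $[b-\tau,b]$. This proves (10), and it preserves the first bound in (9) when $\tau_0$ is small.

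Finally, put $\bar\sigma=\max\{\sigma,\tau\}$. Uniformly in $\tau$, we have $|y|\le Ce^{-1/\bar\sigma}\rho$, and every derivative of $H_\tau$ is bounded by a power of $1/\bar\sigma$. Differentiating (11) and $\eta=H_\tau y$ repeatedly gives, by induction on $l$,

$$\Big|\frac{d^ly}{ds^l}\Big|+\Big|\frac{d^l\eta}{ds^l}\Big|\le C_l\,\bar\sigma^{-N_l}e^{-1/\bar\sigma}\rho\le C_l'\rho .$$

The case $l=0$ keeps $(y,\eta)$ in the region where (11) holds. The jet $j\gamma$ is a smooth function of $s$, $y$, $\eta$ and the first $r$ derivatives of $\eta$ in $s$. It equals $j\kappa(s,0)$ when all arguments but $s$ vanish. This gives the second bound in (9). ∎

## V. Converse CBF Backstepping

We now show that trackable designs can imitate arbitrary safe behavior of the full system.

### A. Safety and Performance

Fix $T>0$. A *safe policy* on a bounded Borel set $K\subset\mathbb R^n$ assigns to each $x\in K$ an admissible trajectory $(z_x,u_x)$ on $[0,\infty)$ with $\pi(z_x(0))=x$. We require only that the induced map $K\to\mathcal T$ is Borel. The trajectories may come from a discontinuous or predictive controller, or from one with memory, and their top-level projections may cross freely.

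**Theorem 2.** *Let $n\ge3$ and let Assumptions 1 and 2 hold. For every safe policy on $K$ and every $\varepsilon>0$, there are a trackable design $(h_0,\kappa)$ and a compact set $K'\subset K\cap\{h_0>0\}$ with*

$$\operatorname{vol}(K\setminus K')<\varepsilon$$

*such that the following hold for all sufficiently small $\mu>0$.*

1. *The backstepping barrier (3) is a CBF on $\mathcal C$. The backstepping controller keeps $\mathcal C$ invariant and satisfies $(z,u)\in\mathcal A$ throughout $\mathcal C$.*
2. *Every closed-loop trajectory that starts in $\mathcal C$ with top-level state $x\in K'$ is within $d_T$-distance $\varepsilon$ of $(z_x,u_x)$.*

*Proof.* It suffices to obtain both error bounds with a fixed multiple of $\varepsilon$.

**Step 1: A finite library of paths.** For $x\in K$, Lemma 2 gives an eventually periodic admissible path $\gamma_x$ from $x$ whose lift is within $\varepsilon$ of $(z_x,u_x)$.

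We may assume that its initial velocity is nonzero. If that velocity is zero, then $g_0(x)\ne0$, since otherwise the top level stays at $x$ and Assumption 1 fails. We can then add a small constant to $w$ near time zero and splice back to $\gamma_x$.

Call a path a *$\delta$-copy* of $\gamma_x$ if, for some $t_0\in[0,\delta]$, its jet is within $\delta$ of $j\gamma_x(0)$ on $[0,t_0]$, and its jet at time $t_0+t$ is within $\delta$ of $j\gamma_x(t)$ for $0\le t\le T$. By uniform continuity, there is $\delta_x>0$ such that the lift of every $\delta_x$-copy is within $\varepsilon$ of the lift of $\gamma_x$. We also require the $\delta_x$-ball about $j\gamma_x(0)$ to lie in $\mathcal R$.

On a short interval $[0,2t_x]$, the path $\gamma_x$ traces an embedded arc. Extend its command to a smooth feedback $\kappa^x$ near this arc. For $p$ near $x$, splicing gives an admissible path $\gamma_x^p$ that starts at $p$, follows $\kappa^x$ on $[0,t_x]$, and equals $\gamma_x$ after time $2t_x$. Choose a bounded open neighborhood $U_x$ of $x$ so small that:

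- it has coordinates $(s,y)$ with $f_{\kappa^x}=\partial/\partial s$, in which $s$ varies by less than $\delta_x/2$;
- $j\kappa^x$ is within $\delta_x/2$ of $j\gamma_x(0)$ on $U_x$;
- $\gamma_x^p$ is within $\delta_x/2$ of $\gamma_x$ for every $p\in U_x$.

Let $K_x$ be the Borel set of points $p\in K\cap U_x$ whose assigned trajectory is at $d_T$-distance less than $\varepsilon$ from that of $x$. Since $\mathbb R^n\times\mathcal T$ is separable, countably many $K_x$ cover $K$. Hence there are finitely many disjoint compact sets $K_j\subset K_{x_j}$ that cover $K$ up to volume $\varepsilon$. Choose disjoint open sets $U_j$ with $K_j\subset U_j\subset U_{x_j}$. We write $\gamma_j,\kappa^j,\delta_j,t_j$ for the data at $x_j$.

**Step 2: An attractor.** Consider the periodic paths on which the $\gamma_j$ end. By Lemma 3, a small perturbation makes $x$ nonconstant on each. We can then select one short embedded arc on each, with disjoint images. Lemma 4, with $S=\emptyset$, perturbs the periodic paths so that they trace disjoint embedded circles. Let $\Gamma$ be the union of these circles. Splice each $\gamma_j$, and with it each $\gamma_j^p$, onto its perturbed periodic path after time $\max\{T,2t_j\}$. Let $T_j$ be a later time from which it runs on $\Gamma$.

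Extend the periodic commands to a smooth feedback near $\Gamma$. On a short arc of each circle, add the term $H_\tau(s)y$ of Lemma 5, cut off away from that arc. The return map of the circle is the passage from $s=a$ to $s=b$, followed by a map independent of $\tau$. By (10), it contracts toward the circle when $\tau$ is small.

We obtain a feedback $\kappa^\infty$ for which $\Gamma\subset O(\kappa^\infty)$ is asymptotically stable. Choose a compact forward invariant neighborhood $\mathcal N\subset O(\kappa^\infty)$ of $\Gamma$, inside its basin, with volume less than $\varepsilon$.

**Step 3: Filling the initial set with funnels.** Cover the open sets $U_j\setminus\mathcal N$, up to total volume $\varepsilon$, by finitely many disjoint closed coordinate boxes $[s_0,s_1]\times Q$ contained in them. In each box choose $s_0<a_0<b_0<s_1$ so that the end pieces $[a_0,s_1]\times Q$ have total volume less than $\varepsilon$.

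Apply Lemma 5 to $\kappa^j$ along each line $y=\bar y$ with $\bar y\in\operatorname{int}Q$. Fix a small $\epsilon'>0$, and consider the ellipsoids

$$D=\{|y-\bar y|_*\le\rho\},\qquad D^+=\{|y-\bar y|_*\le(1+\epsilon')\rho\},$$

where $\rho<\rho_0$, $M\rho<\min\{\epsilon',\delta_j/2\}$ and $D^+\subset Q$. At each $\bar y$, the sets $D^+$ are all the small dilates of one ellipsoid. Vitali's covering theorem, which allows the eccentricity to depend on the point [20, Ch. IV, §3], gives finitely many disjoint $D_i^+$ covering as much of the measure of $Q$ as we wish. With $\epsilon'$ small, the cylinders $[s_0,a_0]\times D_i$ then cover the sets $[s_0,a_0]\times Q$ up to total volume $\varepsilon$.

From now on $i$ indexes the cylinders in all the boxes, and $j$ denotes the library index of cylinder $i$. Let $y_i$ be the center of $D_i$, and let $b_i,H_i,H_{i,\tau}$ be its data from Lemma 5. Call $p_i=(b_i,y_i)$ its *tip*.

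For $s_0\le s<b_i$ and $y\in D_i$, let $\Theta_i(s,y)$ be the point at level $s$ on the solution from $(s_0,y)$ under the feedback $\kappa^j+H_i(s)(y-y_i)$. As a flow map, $\Theta_i$ is a smooth embedding. By (9), its image lies in $[s_0,b_i)\times D_i^+$. By (10), $\Theta_i(s,y)\to p_i$ uniformly as $s\to b_i$.

**Step 4: Joining the tips to the attractor.** Start the path $\gamma_j^{p_i}$ at each tip. During $[T_j,T_j+1]$, splice it onto a $\kappa^\infty$-solution in $\mathcal N\setminus\Gamma$ close to $\Gamma$. Choose these solutions on different orbits, which is possible because each orbit is a null set. We call the resulting paths *wires*, and their parts after time $T_j+1$ *tails*. The tails are disjoint, injective and immersed. They converge to $\Gamma$ without meeting it.

Apply Lemma 4 to the wires on their intervals $[0,T_j+2]$. Let $J_0$ consist of the intervals $[T_j+1,T_j+2]$ and of initial intervals $[0,t']$, short enough that each wire follows $\kappa^j$ inside its box. Let $S$ consist of $\Gamma$ and the tails from time $T_j+2$ on. The hypotheses hold because the boxes are disjoint from $\mathcal N$.

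After this perturbation, the whole wires are disjoint, injective and immersed, and they avoid $\Gamma$. We keep the perturbation small enough that wire $i$ is within $3\delta_j/4$ of $\gamma_j$ on $[0,T]$. Let $\Sigma$ be the compact union of $\Gamma$ and the traces of the wires.

**Step 5: Making room for the wires.** The wires may pass through the funnels. Let $E_i$ be the set of $y\in D_i$ for which the curve $\Theta_i(\cdot,y)$ meets $\Sigma$. Near $p_i$, the set $\Sigma$ consists only of the start of wire $i$, which lies in $\{s\ge b_i\}$. Hence $\Sigma$ meets the image of $\Theta_i$ in a compact set, and $E_i$ is compact.

The set $E_i$ is also contained in the image of countably many smooth curves under the second component of $\Theta_i^{-1}$. Since $n-1\ge2$, it is a null subset of $\mathbb R^{n-1}$. Choose compact sets $D_i'\subset D_i\setminus E_i$ such that the cylinders

$$Z_i=[s_0,a_0]\times D_i'$$

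cover the cylinders $[s_0,a_0]\times D_i$ up to total volume $\varepsilon$. The sets

$$F_i=\Theta_i\big([s_0,b_i)\times D_i'\big)\cup\{p_i\}$$

are compact and disjoint, and $F_i\cap\Sigma=\{p_i\}$.

Put $K'=(\bigcup_jK_j)\cap(\bigcup_iZ_i)$. We have discarded volume at most $\varepsilon$ six times: for the library, for $\mathcal N$, for the boxes, for their end pieces, for the ellipsoids, and in this step. Thus $\operatorname{vol}(K\setminus K')\le6\varepsilon$.

**Step 6: One smooth feedback.** Choose disjoint compact neighborhoods $F_i^+\subset U_j\setminus\mathcal N$ of the $F_i$, each meeting $\Sigma$ only in the part $0\le t<t'$ of wire $i$. Choose a compact neighborhood $\mathcal N'\subset\mathcal N$ of $\Gamma$ that meets the wires only at times $t>T_j+1$.

Prescribe the command to be $\kappa^j$ on $F_i^+$, to be $\kappa^\infty$ on $\mathcal N'$, and to be each wire's own command along its trace. These prescriptions agree on overlaps. They extend smoothly near every point of their closed domain: use $\kappa^j$ near $F_i^+$ and $\kappa^\infty$ near $\mathcal N'$, and note that elsewhere $\Sigma$ is locally an embedded arc. A partition of unity gives a smooth extension $\kappa^*$ on $\mathbb R^n$. The wires are $\kappa^*$-paths, so $\Sigma\subset O(\kappa^*)$.

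Let $\beta_i$ be a smooth cutoff, equal to one near $F_i$ and supported in $\operatorname{int}F_i^+$. Define

$$\kappa=\kappa^*+\sum_i\beta_i\,H_{i,\tau}(s)(y-y_i). \tag{14}$$

Everything except $\tau$ is now fixed. The added terms are supported in the compact set $P=\bigcup_i(F_i^+\cap\{s\le b_i\})$, which meets $\Sigma$ only at the tips.

Let $\Omega^*$ be the set of points whose $\kappa^*$-solution stays in $O(\kappa^*)\setminus P$ and converges to $\Gamma$. It is open, because $\Gamma$ is asymptotically stable. It contains every wire except for its tip, it does not depend on $\tau$, and $\kappa=\kappa^*$ on it.

Consider a $\kappa$-path starting in $Z_i$. It runs in $F_i$ until $s=b_i-\tau$. For small $\tau$, (10) then keeps it in a neighborhood of $p_i$ where $\beta_i=1$, until it reaches $s=b_i$. This takes time at most $\delta_j$. By (9), its jet meanwhile stays within $\delta_j$ of $j\gamma_j(0)$, and hence in $\mathcal R$.

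The arrival point tends to $p_i$ as $\tau\to0$, uniformly over $Z_i$. The path then follows $\kappa^j$ for a short fixed time and, if $\tau$ is small, enters $\Omega^*$. By continuous dependence for $\kappa^*$, it stays within $\delta_j/4$ of wire $i$ for time $T$ after its arrival, again if $\tau$ is small.

Fix a $\tau$ that works for all $i$. Every $\kappa$-path from $Z_i$ then remains in $O(\kappa)$, converges to $\Gamma$, and is a $\delta_j$-copy of $\gamma_j$. For $p\in K'$, its lift is therefore within $3\varepsilon$ of $(z_p,u_p)$.

**Step 7: The barrier.** Let $\Omega$ be the basin of $\Gamma$ for $f_\kappa$ restricted to $O(\kappa)$. It is open and contains $K'$. Wilson's converse Lyapunov theorem [21] states that a compact asymptotically stable set of a smooth vector field has a smooth proper Lyapunov function on its basin. So there is a smooth proper $V_0:\Omega\to[0,\infty)$ that vanishes exactly on $\Gamma$ and satisfies $LV_0<0$ elsewhere.

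Choose $c>0$ larger than $V_0$ on $K'$. Put $h_0=c-V_0$ on $\{V_0\le c+1\}$, and extend it smoothly to $\mathbb R^n$ with negative values. Then $\mathcal C_0=\{V_0\le c\}$ is compact and (8) holds. Theorem 1 completes the proof, adding a further $\varepsilon$ to the trajectory error. ∎

Thus any cost that is Lipschitz in $d_T$, such as fuel use or peak tracking error, is matched on $K'$ to any accuracy. The theorem also describes the maximal safe set through polynomials in only $n$ variables, however long the cascade is.

**Corollary 1.** *Let $n\ge3$ and let Assumptions 1 and 2 hold. For every bounded Borel set $K\subset\mathcal X$, compact set $Z\subset\mathcal V$ and $\varepsilon>0$, there is a trackable design with polynomial $h_0$ and $\kappa$ such that $\operatorname{vol}(K\setminus\mathcal C_0)<\varepsilon$ and, for all small $\mu$, every point of $Z$ is within $\varepsilon$ of $\mathcal C$. In particular,*

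$$\operatorname{vol}\mathcal X=\sup\{\operatorname{vol}\mathcal C_0:\ (h_0,\kappa)\text{ is a polynomial trackable design}\}.$$

*Proof.* By Lemma 1 and the implicit function theorem, all states near a point of $\mathcal V$ can be steered admissibly onto its trajectory, continuously in the state. So $\mathcal V$ and $\mathcal X$ are open, and countably many such local families give a safe policy on any bounded Borel subset of $\mathcal X$.

Take a finite $\varepsilon/4$-net $z^l\in\mathcal V$ for $Z$ with distinct projections. On small disjoint balls $B_l$ about the $\pi(z^l)$, choose the policy to start within $\varepsilon/4$ of $z^l$. Apply Theorem 2 on $K\cup\bigcup_lB_l$, with a tolerance smaller than $\varepsilon/4$ and than every $\operatorname{vol}B_l$. Then $K'$ meets every $B_l$. So each point of $Z$ is within $3\varepsilon/4$ of the state component of $\Lambda(j\kappa(x))$ for some $x\in K'$.

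The conditions (8) hold on a compact neighborhood of $\mathcal C_0$, which lies in some ball $\{|x|\le R/2\}$. On $\{|x|\le2R\}$, approximate $\kappa$ in $C^r$ and $h_0$ in $C^1$ by polynomials. Subtract $(|x|/R)^{2N}$ from the latter, with $N$ large. The new set $\mathcal C_0$ contains $K'$ and lies in that neighborhood, and (8) persists. The points $\Psi(\mu,x,0)$ from the proof of Theorem 1 give the claim about $Z$. Finally, Theorem 1 shows that $\mathcal C_0\subset\mathcal X$ for every trackable design. ∎

**Remark 1.** As in [2], safety requires $z(0)\in\mathcal C$, which is more than $x(0)\in\mathcal C_0$. Since $\mu$ is small, $\mathcal C$ is a thin neighborhood of a graph over $\mathcal C_0$, and we make no claim about its volume in $\mathbb R^d$. The input meets the constraints, but the spatial derivatives of $\kappa$ may be large.

### B. Joint Stability and Safety

The same construction gives asymptotic stability with a controller that is smooth at the equilibrium.

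**Theorem 3.** *In Theorem 2, suppose also that $f_i(0)=0$ for all $i$, that $(0,0)\in\mathcal A$, and that $z_x(t)\to0$ for every $x\in K$. Then the design can be chosen so that, in addition, $h(0)>0$ and $V=h(0)-h$ is a strict Lyapunov function on $\mathcal C$ under the backstepping controller. Hence the origin is asymptotically stable and attracts all of $\mathcal C$.*

*Proof.* In Step 1, use the second part of Lemma 2, so that every $\gamma_j$ ends at rest at the origin. In Step 2, take $\Gamma=\{0\}$ and let $\kappa^\infty$ be a linear feedback stabilizing the linearization of (6), which exists by Assumption 1. The other steps are unchanged.

Since $\kappa(0)=0$ and $\nabla h_0(0)=0$, the recursion (2) gives $k_i(0)=0$ for all $i$. Thus $z=0$ corresponds to $(x,e)=(0,0)$, and $h(0)=c$. By (3) and (5), on $\mathcal C$ we have

$$V=V_0+\sum_{i=1}^r\frac{|e_i|^2}{2\mu^i},\qquad \dot V=LV_0-\sum_{i=1}^r\frac{|e_i|^2}{2\mu^i}.$$

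These are positive and negative definite, respectively. ∎

## VI. Examples

Two examples show the reach and the limits of Theorem 2.

**Example 1 (the exceptional set is necessary).** Consider a mass on a spring in $\mathbb R^3$:

$$\dot x=\xi,\qquad\dot\xi=-x+u,\qquad\mathcal A=\{|x|<1,\ |u|<\bar u\},\qquad 0<\bar u<\tfrac12 .$$

Releasing the mass from rest with $u=0$ is safe, so $\mathcal X$ is the open unit ball. By Corollary 1, trackable designs cover any prescribed fraction less than one of its volume, however small $\bar u$ is.

Yet no trackable design has a set $\mathcal C_0$ containing a closed ball $B$ of radius greater than $2\bar u$. Suppose it did, and let $p$ be the center of $B$. Solutions of $\dot x=\kappa_0(x)$ stay in $\mathcal C_0$ and satisfy $|\ddot x+x|<\bar u$. By variation of constants, the flow map $\varphi$ over half a period of the spring satisfies

$$|\varphi(x)+x|\le2\bar u\qquad\text{on }\mathcal C_0 .$$

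The straight homotopy from $\varphi$ to $x\mapsto-x$ avoids $-p$ on $\partial B$. Hence $\deg(\varphi,B,-p)=(-1)^3=-1$. This is impossible, because a flow map has positive Jacobian determinant.

So $K\setminus K'$ cannot be made null in Theorem 2. In this example every trackable design has holes, and they become dense as $\bar u\to0$.

**Example 2 (dimension and controllability).** Consider the planar double integrator $\dot x=\xi$, $\dot\xi=u$, and the figure eight $\sigma(t)=(\sin t,\sin2t)$. Let $\mathcal A$ require that $(x,\xi)$ is at distance less than $\delta$ from the curve $(\sigma,\dot\sigma)$ and that $|u+(x_1,4x_2)|<\delta$. Assumptions 1 and 2 hold. The figure eight is admissible, so $\mathcal X$ is nonempty and open.

For small $\delta$, no nonempty set $\mathcal C=\{h\ge0\}$ of the form (3) can be kept invariant by admissible trajectories, for any $\mu$. Indeed, over two periods, every admissible trajectory stays within $O(\delta)$ of a time shift of $(\sigma,\dot\sigma)$. The self-intersection of $\sigma$ is transverse, so the trajectory passes twice through one position $x^*=O(\delta)$, with velocities $(1,2)+O(\delta)$ and $(-1,2)+O(\delta)$.

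The fiber of $\mathcal C$ over $x^*$ is a disc, so it contains the midpoint of these velocities. The resulting state has $x_1^2+\xi_1^2=O(\delta^2)$, whereas $x_1^2+\xi_1^2=1$ on the curve. It therefore violates the constraints. Thus for $n=2$ backstepping can lose the entire safe set.

Now add an unconstrained top-level coordinate with $\dot x_3=-x_3$. Then $n=3$ and Assumption 2 holds, but Assumption 1 fails. Every nonempty compact invariant set of a smooth closed loop contains a trajectory in $\{x_3=0\}$. The same argument shows that no trackable design has nonempty $\mathcal C_0$.

## VII. Conclusion

For constrained cascades whose top level has dimension at least three and satisfies Assumptions 1 and 2, safe backstepping can imitate any safe policy on a finite horizon and remain safe forever, outside an arbitrarily small set of top-level initial states. It can also stabilize the origin when the policy converges to it. The result is an existence theorem for exact models. It remains open how the complexity of the design must grow as the exceptional set shrinks, and how much of the result survives disturbances of a fixed size.

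## References

[1] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[2] A. J. Taylor, P. Ong, T. G. Molnar and A. D. Ames, "Safe backstepping with control barrier functions," *IEEE Conf. Decision and Control*, 2022.

[3] G. Bahati, R. K. Cosner, M. H. Cohen, R. M. Bena and A. D. Ames, "Control barrier function synthesis for nonlinear systems with dual relative degree," arXiv:2504.00397.

[4] M. de Sa, P. Ong and A. D. Ames, "From bundles to backstepping: Geometric control barrier functions for safety-critical control on manifolds," arXiv:2510.20202.

[5] M. H. Cohen, P. Ong and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691.

[6] A. D. Ames, J. Moeller, M. de Sa and P. Tabuada, "Safety of layered control systems via control barrier morphisms," arXiv:2610.38108.

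[7] S. Di Gregorio, G. Carnevale and G. Notarstefano, "Singular perturbations for control systems safety," arXiv:2611.01266.

[8] R. Freeman and L. Praly, "Integrator backstepping for bounded controls and control rates," *IEEE Trans. Automat. Control*, vol. 43, 1998.

[9] J. Laporte, A. Chaillet and Y. Chitour, "Global stabilization of multiple integrators by a bounded feedback with constraints on its successive derivatives," arXiv:1503.06364.

[10] T. G. Molnar and A. D. Ames, "Safety-critical control with bounded inputs via reduced order models," arXiv:2303.03247.

[11] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823.

[12] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, 2005.

[13] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

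[14] A. I. Shnirelman, "Generalized fluid flows, their approximation and applications," *Geom. Funct. Anal.*, vol. 4, 1994.

[15] R. R. Burridge, A. A. Rizzi and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Res.*, vol. 18, 1999.

[16] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sb.*, vol. 109, 1979.

[17] Y. Song, Y. Wang, J. Holloway and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[18] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[19] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, 1967.

[20] S. Saks, *Theory of the Integral*, 2nd ed., 1937.

[21] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.
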